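\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Gaussian averages and minimal Kaczmarz bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Chen and Powell on optimal randomization of the subspace action algorithm: a random subspace has minimal Kaczmarz bound exactly when the bound is tight, and for random lines the invariant distribution is the only minimizer of the logarithmic bound and of the bounds of order $0<s<1$. Both statements are read off from the power series of one Gaussian average, without potential theory or spherical harmonics. Uniqueness is then decided for all orders and all dimensions.
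\end{abstract}

\maketitle

\section{Introduction}

A fusion frame records a signal through its orthogonal projections onto a family of subspaces, see \cite{CK04}. This is a natural model when measurements are gathered by many local devices, none of which sees the whole signal, and it calls for recovery methods that read one projection at a time.

\subsection{Recovery from random projections}

Let $\Hb=\R$ or $\C$, and write $P_W$ for the orthogonal projection onto a subspace $W\subset\Hb^d$. The subspace action algorithm estimates $x\in\Hb^d$ from the data $y_n=P_{W_n}x$ by the iteration
$$x_n=x_{n-1}+y_n-P_{W_n}x_{n-1}.$$
For lines $W_n$ this is the Kaczmarz algorithm, whose randomized form was analyzed in \cite{SV09}. Chen and Powell \cite{CP16} showed that if the $W_n$ are independent with common distribution $\mu$, then
$$\left(\E\|x-x_n\|^{2s}\right)^{1/s}\le\alpha_s(\mu)^n\,\|x-x_0\|^2,$$
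where $\alpha_s(\mu)$ is the Kaczmarz bound of order $s>0$, see Definition \ref{def-bound}. There is also a logarithmic version, which we index by $s=0$.

Their main theorem describes the best choices of $\mu$ on the Grassmannian $G(k,d)$ of $k$-dimensional subspaces, $1\le k<d$. It has two parts.
\begin{enumerate}
\item[(A)] For each $s\ge0$, a distribution minimizes $\alpha_s$ if and only if its bound is tight, and the invariant distribution is a minimizer \cite[Corollary 4.12]{CP16}. More generally, this holds for invariant kernels on homogeneous spaces \cite[Theorem 4.7]{CP16}.
\item[(B)] If $k=1$ and $0\le s<1$, there is no other minimizer \cite[Theorem 5.1]{CP16}.
\end{enumerate}

The harder part is (B). In \cite{CP16} it is obtained by embedding $G(1,d)$ in a space of matrices and quoting energy theorems of Bj\"orck \cite{B56} and Frostman \cite{F35}. For later work on the same energies, see \cite{CHS21, ADGMS, BMN, BGHM}. The shortest self-contained version of this route that we know uses positive definiteness in the manner of Schoenberg \cite{S42}, cf.\ the Taylor series argument in \cite[Section 6]{BMN}. One first shows by semicontinuity that the potential of a minimizer $\mu$ is constant everywhere; almost everywhere is not enough, since it must be integrated against $\mu$. One then forms the energy of a signed measure, expands the kernel in powers of $|\langle x,y\rangle|^2$ up to the endpoint of convergence, checks that the nonconstant coefficients share one sign and that each power is positive definite, and concludes by density of polynomials. Another route computes the spherical harmonic multipliers of sine and cosine transforms, e.g., \cite{R08, MS12}.

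\subsection{Overview and main results}

Our proof evaluates the potential at a Gaussian vector whose variance in one direction $x$ is raised from $1$ to $1+t$. The expected value is a power series in $t$ whose coefficients are fixed multiples of the even moments of the distance from $x$ to $W$. This has the following consequences.
\begin{enumerate}
\item Optimality and uniqueness on $G(k,d)$ come from one identity, for both fields and for power and logarithmic bounds together. The argument needs no semicontinuity, energy, positive definiteness or sign condition, and the series is used only inside its interval of convergence. Beyond Fubini's theorem, it uses that a distribution is determined by its characteristic function and, if it lives on $[0,1]$, by its moments.
\item With no extra work, (B) extends to all noninteger $s$ and to $k=d-1$. Two examples show that uniqueness fails in all remaining cases, which answers Questions 5.3 and 5.4 of \cite{CP16}.
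\end{enumerate}

The use of the constant term of the series is the averaging argument of \cite{CP16}. The idea of recovering even moments from a single non-even power, by averaging a binomial series, comes from the study of $L^p$ isometries by Forelli \cite{F64} and Rudin \cite{R76}. Our contribution is the Gaussian test vector that makes this idea apply to subspaces. For $\Hb=\R$ and noninteger $s$, the conclusions in (2) can also be derived from known properties of cosine and dual Radon transforms, see \cite[Section 3]{R08}.

Section \ref{sec-def} fixes notation and Section \ref{sec-gauss} proves the identity. Part (A) is proved in Section \ref{sec-min}, and part (B) in Section \ref{sec-unique}. No result of \cite{CP16} is used.

\section{Potentials and Kaczmarz bounds}\label{sec-def}

Fix $1\le k<d$ and $s\ge0$. Let $\Sb^{d-1}$ be the unit sphere of $\Hb^d$, let $\mathcal M$ be the set of Borel probability measures on $G(k,d)$, and put $Q_W=I-P_W$. We write $\N=\{1,2,\dots\}$, so the condition $s\notin\N$ allows $s=0$. For $r\ge0$ let
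$$\phi_s(r)=r^s\quad(s>0),\qquad \phi_0(r)=\log r\in[-\infty,\infty).$$

\begin{definition}\label{def-bound}
The \emph{potential} of $\mu\in\mathcal M$ is
$$U_\mu(x)=\int_{G(k,d)}\phi_s\left(\|Q_Wx\|^2\right)d\mu(W),\qquad x\in\Hb^d\setminus\{0\}.$$
The \emph{Kaczmarz bound} $\alpha_s(\mu)\in[0,1]$ is determined by
$$\phi_s(\alpha_s(\mu))=\sup_{x\in\Sb^{d-1}}U_\mu(x).$$
The bound, or $\mu$ itself, is called \emph{tight} if $U_\mu$ is constant on $\Sb^{d-1}$.
\end{definition}

Since $\|Q_Wx\|^2=1-\|P_Wx\|^2$ on $\Sb^{d-1}$, these are the bounds of \cite{CP16}, with $\alpha_0=\alpha_{\log}$. For $r>0$ the potential scales according to
\begin{equation}\label{eq-scale}
U_\mu(rx)=
\begin{cases}
r^{2s}\,U_\mu(x), & s>0,\\
U_\mu(x)+2\log r, & s=0.
\end{cases}
\end{equation}

\begin{example}\label{ex-inv}
Let $\Gamma\in\mathcal M$ be the distribution that is invariant under the orthogonal or unitary group of $\Hb^d$. This group is transitive on $\Sb^{d-1}$ and its elements $T$ satisfy $\|Q_{TW}Tx\|=\|Q_Wx\|$. Hence $\Gamma$ is tight.
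\end{example}

\section{A Gaussian identity}\label{sec-gauss}

Regard $\Hb^d$ as a real Euclidean space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Let $g$ be a standard Gaussian vector in this space, and let $\gamma$ be an independent real standard normal variable.

\begin{lemma}\label{lem-gauss}
There are real numbers $a_0,a_1,\dots$ such that for all $\mu\in\mathcal M$, $x\in\Sb^{d-1}$ and $0\le t<1$, the random variable $U_\mu(g+\sqrt t\,\gamma x)$ is integrable and
\begin{equation}\label{eq-gauss}
\E\,U_\mu(g+\sqrt t\,\gamma x)=a_0+\sum_{n=1}^\infty a_nt^n\int_{G(k,d)}\|Q_Wx\|^{2n}\,d\mu(W).
\end{equation}
For $n\ge1$ one has $a_n\ne0$, unless $s\in\N$ and $n>s$.
\end{lemma}

\begin{proof}
Fix $W$, and choose a real orthonormal basis $v_1,\dots,v_m$ of $W^\perp$ with $Q_Wx=\|Q_Wx\|\,v_1$. In this basis $Q_W(g+\sqrt t\,\gamma x)$ has independent centered normal coordinates with variances $1+t\|Q_Wx\|^2,1,\dots,1$. Its squared norm is therefore distributed as
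$$R\left(1+tB\|Q_Wx\|^2\right),\qquad R=h_1^2+\dots+h_m^2,\quad B=h_1^2/R\le1,$$
where $h_1,\dots,h_m$ are independent standard normal variables. The binomial or logarithmic series gives
$$\phi_s\Big(R\left(1+tB\|Q_Wx\|^2\right)\Big)=\phi_s(R)+\sum_{n=1}^\infty b_nR^sB^n\,t^n\,\|Q_Wx\|^{2n},$$
with $b_n=\binom sn$ if $s>0$ and $b_n=(-1)^{n-1}/n$ if $s=0$.

The absolute values of the terms sum to at most $|\phi_s(R)|+R^s\sum_n|b_n|t^n$. This bound does not depend on $W$, and it is integrable because $R$ has density proportional to $r^{m/2-1}e^{-r/2}$ with $m\ge1$. By Fubini's theorem we may take expectations and integrate in $W$ term by term. This gives \eqref{eq-gauss} with $a_0=\E\,\phi_s(R)$ and $a_n=b_n\E[R^sB^n]$. The last assertion holds since $\E[R^sB^n]>0$.
\end{proof}

\section{Minimal Kaczmarz bounds and tightness}\label{sec-min}

\subsection{Optimal distributions on $G(k,d)$}

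The next theorem contains (A) for Kaczmarz bounds, together with the information needed for (B).

\begin{theorem}\label{thm-min}
Let $1\le k<d$, $s\ge0$ and $\mu\in\mathcal M$.
\begin{enumerate}
\item $\mu$ minimizes $\alpha_s$ if and only if it is tight. In particular, $\Gamma$ is a minimizer.
\item If $s\notin\N$, then $\mu$ minimizes $\alpha_s$ if and only if, for every $x\in\Hb^d$, the distribution of $\|Q_Wx\|$ is the same under $\mu$ as under $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step I.} Since $\Gamma$ is tight and $U_\Gamma(g)$ is integrable, \eqref{eq-scale} shows that $U_\Gamma$ is finite. Put $D=U_\mu-U_\Gamma$. By \eqref{eq-scale} and the case $t=0$ of \eqref{eq-gauss},
\begin{equation}\label{eq-D}
D(rx)=r^{2s}D(x)\qquad\text{and}\qquad\E\,D(g)=0.
\end{equation}
If $\mu$ is tight, then $D(x)=c\|x\|^{2s}$ and \eqref{eq-D} forces $c=0$. So every tight $\mu$ has $\alpha_s(\mu)=\alpha_s(\Gamma)$.

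\emph{Step II.} Suppose now that $\alpha_s(\mu)\le\alpha_s(\Gamma)$. Since $\Gamma$ is tight, $D\le0$, and then \eqref{eq-D} gives $D=0$ Lebesgue almost everywhere. The vector $g+\sqrt t\,\gamma x$ has a density, so $\E\,D(g+\sqrt t\,\gamma x)=0$ for all $x\in\Sb^{d-1}$ and $0\le t<1$. Comparing coefficients in \eqref{eq-gauss}, we find that whenever $a_n\ne0$,
\begin{equation}\label{eq-moments}
\forall x\in\Sb^{d-1},\qquad\int\|Q_Wx\|^{2n}\,d\mu(W)=\int\|Q_Wx\|^{2n}\,d\Gamma(W).
\end{equation}
If $s\in\N$, the case $n=s$ says that $U_\mu=U_\Gamma$. If $s\notin\N$, then \eqref{eq-moments} holds for all $n$, so $\|Q_Wx\|^2\in[0,1]$ has the same distribution under $\mu$ and $\Gamma$, and again $U_\mu=U_\Gamma$.

Thus no distribution has a smaller bound than $\Gamma$, and every minimizer is tight. With Step I this proves (1). We have also shown that the condition in (2) is necessary, and it is sufficient because it implies $U_\mu=U_\Gamma$.
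\end{proof}

\subsection{General kernels on homogeneous spaces}

To cover (A) in its full generality we include its abstract form, which is not used elsewhere in the paper. The proof in this subsection is the argument of \cite{CP16} in condensed form.

Let a group $G$ act transitively and isometrically on compact metric spaces $X$ and $Y$, with invariant Borel probability measures $m_X$ and $m_Y$. Let $K:X\times Y\to[-\infty,\infty)$ be Borel measurable and bounded above, with $K(Tx,Ty)=K(x,y)$ for all $T\in G$. Assume that each $K(\cdot,y)$ is upper semicontinuous and $m_X$-integrable. By transitivity, $C=\int K(x,y)\,dm_X(x)$ does not depend on $y$. For a Borel probability measure $\mu$ on $Y$, put $V_\mu(x)=\int K(x,y)\,d\mu(y)$.

\begin{theorem}\label{thm-general}
A measure $\mu$ minimizes $\sup_XV_\mu$ if and only if $V_\mu$ is constant, and in that case $V_\mu\equiv C$. The measure $m_Y$ is a minimizer.
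\end{theorem}

\begin{proof}
Tonelli's theorem gives $\int V_\mu\,dm_X=C$. So $\sup V_\mu\ge C$, and a constant potential equals $C$. As $V_{m_Y}$ is constant by invariance, the minimum is $C$ and every constant potential attains it.

Conversely, if $\sup V_\mu=C$, then $\{V_\mu=C\}$ has full measure. This set is dense, because finitely many translates of any nonempty open set cover $X$. Given $x\in X$, take $x_j\to x$ in this set. Fatou's lemma and semicontinuity give $C=\limsup_j V_\mu(x_j)\le V_\mu(x)\le C$.
\end{proof}

\section{Uniqueness of optimal distributions}\label{sec-unique}

Part (B) is the case $k=1$, $0\le s<1$ of the following theorem.

\begin{theorem}\label{thm-unique}
If $s\ge0$, $s\notin\N$ and $k\in\{1,d-1\}$, then $\Gamma$ is the only minimizer of $\alpha_s$.
\end{theorem}

\begin{proof}
Let $\mu$ be a minimizer, and let $W$ have distribution $\mu$ and be independent of $g$. The vector $Z=P_Wg$ has characteristic function
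$$\E\,e^{i\operatorname{Re}\langle Z,x\rangle}=\int e^{-\|P_Wx\|^2/2}\,d\mu(W).$$
Since $\|P_Wx\|^2=\|x\|^2-\|Q_Wx\|^2$, Theorem \ref{thm-min}(2) shows that this function, and hence the distribution of $Z$, is the same for $\mu$ as for $\Gamma$. If $k=1$, then $W=\operatorname{span}(Z)$ almost surely, so $\mu=\Gamma$. If $k=d-1$, use $Z=Q_Wg$ and $W=Z^\perp$ instead.
\end{proof}

This completes the proof of (A) and (B). The remaining examples show that neither restriction in Theorem \ref{thm-unique} can be relaxed.

\begin{example}[Integer orders]\label{ex-integer}
Let $s\in\N$. As $W$ varies, the polynomials $x\mapsto\|Q_Wx\|^{2s}$ form a compact subset of a finite dimensional real vector space. Their average $U_\Gamma$ lies in the convex hull of this set, so $U_\Gamma=U_\mu$ for some finitely supported $\mu\in\mathcal M$. This $\mu$ is a minimizer, and $\mu\ne\Gamma$ since $\Gamma$ has no atoms. This is the usual existence argument for cubature formulas; compare the tight $p$-fusion frames of \cite{BE13}.
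\end{example}

\begin{example}[Intermediate dimensions]\label{ex-middle}
Let $2\le k\le d-2$ and $s\ge0$. From the canonical basis form the $d\times2$ matrices $J_1=[e_1\ e_2]$ and $J_2=[e_3\ e_4]$, and define
$$f(W)=\operatorname{Re}\det(J_1^*P_WJ_2).$$
Then $f$ is continuous and $|f|\le1$. It is not identically zero, since it equals $1/4$ at the span of $e_1+e_3$, $e_2+e_4$ and the $e_j$ with $5\le j\le k+2$.

Given $x\in\Hb^d$, choose a unit vector $v=J_1w$ orthogonal to $x$, and let $T=I-2vv^*$. This reflection satisfies
$$Tx=x,\qquad TJ_2=J_2,\qquad J_1^*T=(I-2ww^*)J_1^*.$$
Since $P_{TW}=TP_WT$ and $\det(I-2ww^*)=-1$, the substitution $W\mapsto TW$ changes the sign of $f(W)$ and preserves both $\|Q_Wx\|$ and $\Gamma$. Therefore
$$\int\psi(\|Q_Wx\|)\,f(W)\,d\Gamma(W)=0$$
for every bounded Borel function $\psi$. It follows that $d\mu=(1+f)\,d\Gamma$ is a probability measure under which every $\|Q_Wx\|$ has the same distribution as under $\Gamma$. So $U_\mu=U_\Gamma$, and $\mu$ is a minimizer. It differs from $\Gamma$ because $\Gamma$ has full support.
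\end{example}

Combining Theorem \ref{thm-unique} with Examples \ref{ex-integer} and \ref{ex-middle} settles every case.

\begin{corollary}
Let $1\le k<d$ and $s\ge0$. The invariant distribution is the unique minimizer of $\alpha_s$ on $G(k,d)$ if and only if $s\notin\N$ and $k\in\{1,d-1\}$.
\end{corollary}

\end{document}
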